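\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\W}{\mathcal W_1}
\newcommand{\li}{\ell_{ij}}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Ch}{Ch}

\title{The Query Complexity of Ollivier--Ricci Curvature\\
on Regular Graphs Jumps at Additive Error $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micaletto's min-cut algorithm computes the exact Ollivier--Ricci curvature of an edge from the adjacency lists around it, which hold $O(d^2)$ entries in a $d$-regular graph. We determine how much of this reading a randomized algorithm can avoid by accepting an additive error $\eta$, for the lazy walk on $d$-regular graphs. For every fixed $\eta<1/2$ it needs $\Omega(d^2/\log d)$ queries, unconditionally, even with sorted lists and adjacency tests. For fixed $\eta\in(1/2,1)$ the cost is $\widetilde\Theta(d)$, and at $\eta=1/2$ it is $d^{3/2\pm o(1)}$. We find the whole transition between these regimes up to factors $d^{o(1)}$, and show that the power of the logarithm is optimal as $\eta$ approaches $1/2$. Matching size can be estimated to any fixed additive error with truly subquadratically many adjacency tests, so in this model curvature is strictly harder to estimate than bipartite matching.
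\end{abstract}

\section{Introduction}

The Ollivier--Ricci (OR) curvature \citep{ollivier,lly} of an edge $(i,j)$ is one minus the cost of transporting a step of the random walk at $i$ to a step of the random walk at $j$. It takes values in $[-2,1]$, and graph learning uses it to locate bottlenecks and communities \citep{topping,ni}.

Micaletto \citep{micaletto} reduced its exact computation to one minimum cut. His network is linear in the \emph{local input} $\li$, the total length of the lists of $i$, $j$, and their neighbours with net mass. He also showed that an exact algorithm must solve bipartite matching, and found experimentally that the usual approximations are slower or misrank edges. This leaves open whether some other approximation can skip most of the local input. The reduction from matching suggests that one can: on its instances, every fixed additive error is achievable with $d^{2-\Omega(1)}$ queries \citep{bks}, where $d$ is the degree of $i$ and $j$.

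We show that in the worst case an approximation saves at most a logarithmic factor, for every fixed error below $1/2$. The difficulty comes from the pairs at distance $2$, which the matching instances do not have. Above $1/2$ these pairs can be ignored, and the cost falls to nearly $d$. Table~\ref{tab:main} gives the trade-off.

\begin{table}[h]
\centering
\caption{Queries for the lazy curvature of one edge of a $d$-regular graph.}
\label{tab:main}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Additive error & Lower bound & Upper bound\\
\midrule
fixed $\eta\in[0,1/2)$ & $\Omega(d^2/\log d)$ & $O(d^2)$, exactly \citep{micaletto}\\
$1/2-\gamma$, \ $d^{-1/2}\le\gamma\le1/2$ & $\Omega(\gamma d^2/\log^2 d)$ & $\gamma d^{2+o(1)}$\\
within $d^{-1/2}$ of $1/2$ & $\Omega(d^{3/2}/\log^2 d)$ & $d^{3/2+o(1)}$\\
$1/2+\gamma$, \ $d^{-1/2}\le\gamma\le1/4$ & $\Omega(d/(\gamma\log^2 d))$ & $d^{1+o(1)}/\gamma$\\
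fixed $\eta\in(1/2,1)$ & $\Omega(d)$, as in \citep{dasgupta} & $\widetilde O(d)$\\
\bottomrule
\end{tabular}
\end{table}

Moment matching \citep{rrss,vv,wy}, graph lifts \citep{gt}, and sublinear estimators for matchings \citep{behnezhad,brrs} are existing tools. What we add is a family of regular neighbourhoods in which an adaptive query about common neighbours is worth no more than one toss of a randomly chosen coin, together with estimators that meet the resulting bound at every error.

\paragraph{Contributions.}
\begin{itemize}
\item[(C1)] \textbf{Lower bound} (Section~\ref{sec:lower}). Every fixed error below $1/2$ needs $\Omega(d^2/\log d)$ queries on $d$-regular graphs (Theorem~\ref{thm:lower}). Without regularity, there are families with arbitrarily large neighbour degrees that need $\Omega(\li/\log d_i)$ queries, and deciding the sign of the curvature needs $\Omega(d^2/\log d)$ at maximum degree $d$ (Corollary~\ref{cor:variants}).
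\item[(C2)] \textbf{Threshold} (Section~\ref{sec:upper}). Every fixed error above $1/2$ is achieved with $\widetilde O(d_i+d_j)$ queries, on all graphs and for all given one-step measures (Proposition~\ref{prop:general}).
\item[(C3)] \textbf{Transition} (Section~\ref{sec:window}). On $d$-regular graphs we determine the query complexity up to $d^{o(1)}$ for all errors bounded away from $1$ from below, including errors that depend on $d$ (Theorem~\ref{thm:window}).
\item[(C4)] \textbf{The logarithm} (Section~\ref{sec:log}). For every $\beta\in(0,1)$, some fixed error below $1/2$ is achieved with $O(d^2/\log^{1-\beta}d)$ queries on $d$-regular graphs (Theorem~\ref{thm:log}).
\end{itemize}

\section{Background and Related Work}

\paragraph{Ollivier--Ricci curvature.}
We follow the notation of \citep{micaletto}. Graphs are finite and simple, $\dist$ is the hop distance, and $d_u$ is the degree of $u$. A probability measure $m_u$ is \emph{one-step} if it is supported on the closed neighbourhood of $u$. The \emph{lazy walk}, our default, is uniform there. For an edge $(i,j)$, the curvature is $\kappa=1-\W(m_i,m_j)$. Let $P$ and $N$ be the sets where $\mu=m_i-m_j$ is positive and negative, let $A=\mu(P)\le1$, and let $\li=d_i+d_j+\sum_{x\in P\cup N}d_x$. A pair in $P\times N$ is at distance $1$ if it is adjacent, at distance $2$ if it is non-adjacent and has a common neighbour, and at distance $3$ otherwise \citep[Lemma~2]{micaletto}.

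For the lazy walk with $d_i=d_j=d$, both $P$ and $N$ consist of $n\le d-1$ vertices of mass $1/(d+1)$. Transport is then an assignment problem \citep{dasgupta,micaletto}:
\begin{equation}\label{eq:kappa}
\kappa=1-\frac{3n-F}{d+1},\qquad
F=\max_{\phi:P\to N\text{ bijective}}\ \sum_{x\in P}\bigl(3-\dist(x,\phi(x))\bigr).
\end{equation}
For $k=1,2$, let $H_k$ be the bipartite graph of the pairs in $P\times N$ at distance at most $k$, and let $\alpha_k=\alpha'(H_k)$ be its matching number. A pair contributes $1$ to $F$ for each $H_k$ that contains it, and every matching extends to a bijection. Hence
\begin{equation}\label{eq:sandwich}
\max\{2\alpha_1,\alpha_2\}\le F\le\alpha_1+\alpha_2 .
\end{equation}

\paragraph{Queries.}
Adjacency lists are sorted by vertex identifier. A \emph{query} asks for the degree of a vertex, for one entry of its list, or whether two vertices are adjacent (a \emph{pair query}). Let $Q_d(\eta)$ be the least worst-case number of queries of an adaptive randomized algorithm that, given any edge of any $d$-regular graph, outputs $\hat\kappa$ with $|\hat\kappa-\kappa|\le\eta$ with probability at least $2/3$. Reading the local input gives $Q_d(0)\le2d^2$. Asymptotics refer to large degrees, and $\widetilde O$ hides polylogarithmic factors in them.

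When $d_i=d_j=d$, the non-lazy and Lin--Lu--Yau curvatures are within $2/d$ of $\kappa$. Indeed, the non-lazy measures are within Wasserstein distance $1/(d+1)$ of the lazy ones, and $\kappa_{\rm LLY}=(d+1)\kappa/d$ \citep{bourne}. Table~\ref{tab:main} therefore holds for them too.

\paragraph{Estimating curvature.}
DasGupta, Grigorescu, and Mukherjee \citep{dasgupta} began the study of query complexity for curvature, with oracles for the local distance matrix. They prove a quadratic lower bound for exact computation and a linear one for approximation. They also give constant-query estimators when $H_1$, or both $H_1$ and $H_2$, have bounded degree and can be explored directly. Their errors are one-sided, and the guarantee of their Theorem~5(a) corresponds to our error $1/2+\varepsilon$.

\paragraph{Estimating matchings.}
We use two algorithms as black boxes. Each takes a fixed $\varepsilon>0$ and pair-query access to a graph with $g$ vertices and matching number $\alpha$. With probability $1-o(1)$ as $g\to\infty$, it returns $\tilde\alpha\le\alpha$ with the following guarantee.
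\begin{itemize}
\item[(M1)] $\tilde\alpha\ge\alpha/2-\varepsilon g$, using $\widetilde O(g)$ queries \citep{behnezhad}.
\item[(M2)] $\tilde\alpha\ge(1/2+\delta_0)\alpha-o(g)$ for some $\delta_0=\delta_0(\varepsilon)\in(0,1/2]$, using $O(g^{1+\varepsilon})$ queries \citep[Theorem~1.1(3)]{brrs}.
\end{itemize}
Additive error $\varepsilon g$ takes $g^{2-\Omega_\varepsilon(1)}$ pair queries \citep{bks}, and the analogous bound holds for transport costs given a distance oracle \citep{beretta}. Accordingly, the nearly quadratic lower bounds for these problems \citep{brr,abrr} approach the exponent $2$ only as $\varepsilon\to0$.

The closest precursor of our lower bound is due to Kapralov, Mitrovi\'c, Norouzi-Fard, and Tardos \citep{kmnt}: a constant-factor estimate of the matching number of an $m$-edge graph needs $m^{1-o(1)}$ random edge samples. Their algorithms receive samples passively, whereas ours choose their queries. Our logarithm has the same origin as the one in support-size estimation \citep{vv,wy}.

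\section{Below Error 1/2, Estimation Saves at Most a Logarithm}
\label{sec:lower}

An algorithm can walk from a neighbour of $i$ to a common neighbour and search that vertex's list, or it can run binary searches. To make such moves useless, we fix a public base graph and hide only the way its copies are glued together.

\begin{definition}[Shift graphs]\label{def:shift}
Let $\Delta\ge h\ge2$. For $s=1,2$, take a complete tripartite graph with parts $L_s,R_s,T_s$ of sizes $h,h,\Delta$. The \emph{base graph} $B$ consists of these two graphs, a perfect matching between $T_1$ and $T_2$, and an edge $ij$, with $i$ joined to $L=L_1\cup L_2$ and $j$ joined to $R=R_1\cup R_2$. Number each $R_s$ by a bijection $\id:R_s\to\mathbb Z_{h+1}\setminus\{0\}$.

Give each edge $uv$ of $B$ a \emph{shift} $\sigma(u,v)=-\sigma(v,u)\in\mathbb Z_{h+1}$. For $x\in L_s$, $y\in R_s$, and $t\in T_s$, the shifts $\sigma(x,t)$ and $\sigma(x,y)$ are arbitrary and are called \emph{hidden}, while $\sigma(y,t)=\id(y)$. All other shifts are $0$. The graph $G_\sigma$ has vertex set $V(B)\times\mathbb Z_{h+1}$, ordered lexicographically, and joins $(u,a)$ to $(v,a+\sigma(u,v))$ for every edge $uv$ of $B$. We identify $u$ with $(u,0)$.
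\end{definition}

\begin{lemma}\label{lem:shift}
$G_\sigma$ is connected, and it is $(2h+1)$-regular if $\Delta=h$. Its edge $(i,j)$ lies on no triangle and has $P=L$ and $N=R$. Vertices $x\in L_s$ and $y\in R_{s'}$ are at distance $3$ if $s\ne s'$. If $s=s'$, they are adjacent exactly when $\sigma(x,y)=0$, and they have a common neighbour exactly when $\sigma(x,t)=\id(y)$ for some $t\in T_s$. Each query is answered by reading at most one hidden shift.
\end{lemma}

Thus a shift $\sigma(x,t)$ either points to a vertex of $R_s$ or is blank. We give each $y$ a hidden intensity, which controls how often it is pointed to, and draw the intensities from one of the following two priors.

\begin{lemma}[Priors]\label{lem:priors}
For every integer $k\ge1$ and every $\lambda\in(0,1]$, there are probability measures $\pi_0,\pi_1$ on $[0,2k^2/\lambda]$ with the same first $k$ moments such that $\pi_b(\{b\})\ge1-\lambda/2$ for $b=0,1$.
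\end{lemma}

\begin{proposition}[Indistinguishability]\label{prop:core}
Let $h$ be sufficiently large, $n=2h$, $\Delta\ge h$, $h^{-2/3}\le\lambda\le1/8$, and $\theta\in\{0\}\cup[\lambda,1/4]$. An algorithm that distinguishes $F\le\lambda n$ from $F\ge(1+\theta-2\lambda)n$ on shift graphs with probability $2/3$ must read
\[
\Omega\left(\min\left\{\frac{\lambda h\Delta}{\log(1/\lambda)\log h},\ \frac h\theta\right\}\right)
\]
hidden shifts in the worst case, with an absolute implied constant. For $\theta=0$ the second term is omitted, and the bound holds even if $H_1$ is promised to have no edges.
\end{proposition}

\begin{proof}[Proof sketch]
For each pair $(x,t)$, pick a random $y$ and point to it with probability proportional to its intensity. Under $\pi_0$ almost all of $R$ is isolated in $H_2$, while under $\pi_1$ there is an almost perfect matching. Whichever pair $(x,t)$ the algorithm reads, it sees one toss of a random coin, and the matched moments hide the prior until each coin has been tossed many times. Under $\pi_1$ we also plant about $2\theta n$ adjacent pairs. They widen the gap beyond $n$, and finding one takes $\Omega(h/\theta)$ reads. The full proof is in Appendix~\ref{app:core}.
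\end{proof}

\begin{theorem}\label{thm:lower}
For every fixed $\eta\in[0,1/2)$, $Q_d(\eta)=\Omega(d^2/\log d)$.
\end{theorem}

On regular graphs, the running time $d^{2+o(1)}$ of the exact algorithm in \citep{micaletto} therefore has the optimal exponent even among estimators with error $0.49$. With a distance oracle, by contrast, every fixed positive error costs $d^{2-\Omega(1)}$ \citep{beretta}. Adjacency lists beat the distance matrix on the exact instances of \citep{dasgupta}, by \citep[Proposition~8]{micaletto}, but for worst-case estimation below error $1/2$ the distance matrix is the cheaper model.

\begin{corollary}[Large neighbour degrees and signs]\label{cor:variants}
Fix $\varepsilon\in(0,1/5)$ and let $h$ be sufficiently large.
(i) For every $\Delta\ge h$ there is a family with $d_i=d_j=2h+1$ and $\li=\Theta(h\Delta)$, in which $(i,j)$ lies on no triangle or $4$-cycle, and on which error $1/2-\varepsilon$ needs $\Omega(\li/\log d_i)$ queries.
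(ii) On graphs of maximum degree $d=5h+1$, distinguishing $\kappa\ge1/5-\varepsilon$ from $\kappa\le-1/5+\varepsilon$ needs $\Omega(d^2/\log d)$ queries.
\end{corollary}

One limitation named in \citep{micaletto} is that $\li$ may be far larger than $|P|\,|N|$. By (i), no algorithm with a fixed error below $1/2$ avoids this dependence.

\section{An Estimator Nearly Linear in the Degree}
\label{sec:upper}

Not knowing whether a non-adjacent pair is at distance $2$ or $3$ already costs an error of up to $A/2$. Knowing the adjacent pairs only up to the greedy factor $2$ does not increase this worst case.

\begin{proposition}\label{prop:general}
Fix $\varepsilon>0$. For any graph, any edge $(i,j)$, and any given one-step measures $m_i,m_j$, $\widetilde O(d_i+d_j)$ queries suffice to estimate $\kappa$ within $A/2+\varepsilon\le1/2+\varepsilon$, with probability at least $2/3$.
\end{proposition}

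\begin{proof}[Proof sketch]
Suppose that the largest mass that can be moved along adjacent pairs lies in $[a,2a]$. Then $2A-2a\le\W\le3A-2a$, an interval of length $A$. Up to a small additive loss, (M1) provides such an $a$. See Appendix~\ref{app:general}.
\end{proof}

\section{The Transition at Error 1/2}
\label{sec:window}

To reach error $1/2$ we must confine $F$ to an interval of length about $n$ with no additive loss, and to pass $1/2$ we need a shorter one. We gain the slack from $H_1$ when $\alpha_1$ is large and from $H_2$ when it is small. In this section and the next, the graph is $d$-regular and $P,N$ have been found with $O(d)$ queries.

The first lemma applies (M2) after a random contraction, a device from streaming algorithms \citep{akly}.

\begin{lemma}[Adjacent pairs]\label{lem:adjacent}
For every $\varepsilon>0$ there are $\delta\in(0,1]$ and $\tau_0$ with the following property. For every $\tau\ge\tau_0$, $O(d^{2+\varepsilon}/\tau)$ pair queries give a number $a\ge0$ such that, with probability at least $0.9$,
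\begin{equation}\label{eq:a}
a\le\alpha_1\le\max\{\tau,(2-\delta)a\}.
\end{equation}
\end{lemma}

For $\zeta\in(0,1/2)$, a \emph{$\zeta$-test} answers ``high'' if $\alpha_2\ge n/2$ and ``low'' if $\alpha_2\le\zeta n$, in each case with probability at least $0.9$. The lists of a set $S\subseteq P\cup N$ determine the induced graph $H_2[S]$, so vertex sampling, as in \citep{akl}, gives such a test.

\begin{lemma}[Pairs within distance two]\label{lem:sample}
For large $n$ and $10/\sqrt n\le p\le1$, there is a $(p/100)$-test that reads $O(pn)$ lists.
\end{lemma}

\begin{lemma}[Combination]\label{lem:combine}
(i) A number $a$ satisfying \eqref{eq:a} determines $\kappa$ within $1/2+\tau/(2d)$.
(ii) If $\tau=\zeta n/2$, then such an $a$ and a successful $\zeta$-test determine $\kappa$ within $1/2-\delta\zeta/4$.
\end{lemma}

The two costs are about $d/p$ and $pd^2$. They correspond to the two terms of Proposition~\ref{prop:core} and balance at $p=d^{-1/2}$.

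\begin{theorem}[The full trade-off]\label{thm:window}
Fix $\eta_0<1$ and $\varepsilon>0$. For $\eta=1/2+\gamma\in[0,\eta_0]$, let
\[
q=\begin{cases}
|\gamma|\,d^2&\text{if }\gamma\le-d^{-1/2},\\
d^{3/2}&\text{if }|\gamma|\le d^{-1/2},\\
d/\gamma&\text{if }\gamma\ge d^{-1/2}.
\end{cases}
\]
Then $\Omega(q/\log^2d)\le Q_d(\eta)\le O(q\,d^\varepsilon)$, with constants that depend only on $\eta_0$ and $\varepsilon$. In particular, $Q_d(1/2)=d^{3/2\pm o(1)}$. For fixed $\eta\in(1/2,1)$, $\Omega(d)\le Q_d(\eta)\le\widetilde O(d)$.
\end{theorem}

\section{Near Error 1/2, the Logarithm Is Necessary}
\label{sec:log}

\begin{theorem}\label{thm:log}
For every $\beta\in(0,1)$ there is a fixed $\eta<1/2$ with $Q_d(\eta)=O(d^2/\log^{1-\beta}d)$.
\end{theorem}

\begin{proof}[Proof sketch]
We give a $(\beta/1000)$-test that reads $O(n/\log^{1-\beta}n)$ lists. A first sample deletes $O(\alpha_2)$ vertices of $H_2$ in expectation and leaves maximum degree $K=O(\log^{2-\beta}n)$. The matching number of the remaining graph is half the number of nonzero roots of its matching polynomial, and a constant fraction of these roots are not too close to zero. A Chebyshev polynomial of degree slightly above $\sqrt K$ detects them. Its sum over the roots is a combination of counts of short walks, which a second sample estimates. See Appendix~\ref{app:log}.
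\end{proof}

Hence Theorem~\ref{thm:lower} becomes false if $\log d$ is replaced by any smaller fixed power of $\log d$.

\section{Limitations and Conclusion}

The bounds are worst-case and asymptotic. They concern classical queries for a single edge, without preprocessing, and the upper bounds count queries only. For small fixed $\eta>0$ we do not close the gap between $d^2/\log d$ and $d^2$. The transition is determined only for regular graphs, and only up to a factor $d^{o(1)}$, most of which comes from (M2). Subject to this, the room for improving on the exact min-cut algorithm by approximation is settled: a polynomial saving requires an error of at least $1/2-o(1)$, and every fixed larger error brings the number of queries down to nearly $d$.

\appendix
\section{Proofs}

\subsection{Lemmas~\ref{lem:shift} and~\ref{lem:priors}}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The vertex $(u,a)$ has exactly one neighbour above each neighbour of $u$ in $B$. The degrees are therefore $2h+1$ above $i$, $j$, and $T_1\cup T_2$, and $1+h+\Delta$ above $L\cup R$. The graph $B$ is connected, and its cycle $j,y,t,y',j$ with $\id(y)=2$ and $\id(y')=1$ has total shift $1$, so $G_\sigma$ is connected. The shifts at $i$ and $j$ vanish, and $i,j$ have no common neighbour in $B$. So $(i,j)$ lies on no triangle, $P=L$, and $N=R$.

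Let $x\in L_s$ and $y\in R_{s'}$. Their neighbourhoods in $B$ are $\{i\}\cup R_s\cup T_s$ and $\{j\}\cup L_{s'}\cup T_{s'}$. If $s\ne s'$, they are non-adjacent and have no common neighbour. If $s=s'$, they are adjacent in $G_\sigma$ exactly when $\sigma(x,y)=0$, and a common neighbour is a vertex $(t,\sigma(x,t))=(t,\id(y))$ with $t\in T_s$.

The $k$th entry in the sorted list of $(u,a)$ is $(v,a+\sigma(u,v))$, where $v$ is the $k$th neighbour of $u$ in $B$. A pair query for $(u,a)$ and $(v,a')$ depends only on $\sigma(u,v)$, and degrees depend on no shift.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
We use the duality between moment matching and polynomial approximation, as in \citep{wy}. Let $M=2k^2/\lambda$. For a polynomial $f$ of degree at most $k$, the Markov brothers' inequality gives $\max_{[0,M]}|f'|\le(2k^2/M)\max_{[0,M]}|f|$. Hence $|f(1)-f(0)|\le\lambda\max_{[0,M]}|f|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\rho$ on $[0,M]$ of total variation norm at most $\lambda$ with $\int f\,d\rho=f(1)-f(0)$ for all such $f$. Taking $f=1$ shows that $\rho^+$ and $\rho^-$ have the same mass $a\le\lambda/2$. Let $\pi_0$ be $\rho^+$ plus a unit mass at $0$, and let $\pi_1$ be $\rho^-$ plus a unit mass at $1$, both divided by $1+a$. They give the same integral to every such $f$, and $\pi_b(\{b\})\ge1/(1+a)\ge1-\lambda/2$.
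\end{proof}

\subsection{Proposition~\ref{prop:core}}
\label{app:core}

\begin{lemma}[Almost perfect matchings]\label{lem:random}
Let $\lambda\in(0,1)$ and $c=12\ln(e/\lambda)$. Consider a random bipartite graph with sides $X,Y$ of equal size $g\in[h/2,h]$. Suppose that for all $X'\subseteq X$ and $Y'\subseteq Y$, the probability that no edge joins $X'$ and $Y'$ is at most $\exp(-c|X'||Y'|/h)$. Then with probability at least $1-4e^{-\lambda h}$ the matching number is at least $g-\lambda h$.
\end{lemma}

\begin{proof}
If the matching number is smaller, K\H{o}nig's theorem gives sets $X',Y'$ joined by no edge with $|X'|+|Y'|>g+\lambda h$. Suppose that $r=|X'|\le|Y'|$. Then $r>\lambda h$, $|Y'|>g/2\ge h/4$, and $|Y\setminus Y'|<r$. For given $r$ there are at most $(eg/r)^{2r}\le(e/\lambda)^{2r}$ such pairs of sets. Each is joined by no edge with probability at most $e^{-cr/4}=(e/\lambda)^{-3r}$. Together with the symmetric case, the total is at most $2\sum_{r>\lambda h}e^{-r}\le4e^{-\lambda h}$.
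\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
\emph{Distributions.} Put
\[
k=\lceil2\log_2h\rceil,\qquad c=12\ln(e/\lambda),\qquad
p_{\max}=\frac{2ck^2}{\lambda\Delta},\qquad
m=\left\lfloor\frac{k}{4e\,p_{\max}}\right\rfloor .
\]
Since $\lambda\Delta\ge h^{1/3}$, we have $p_{\max}\le1$ for large $h$, and
\[
m=\Theta\left(\frac{\lambda\Delta}{\log(1/\lambda)\log h}\right)=\Omega(h^{1/3}/\log^2h).
\]
For $b\in\{0,1\}$, define a distribution $\D_b$ of hidden shifts as follows.
\begin{itemize}
\item For each $y\in R$, independently draw $w_y$ from the prior $\pi_b$ of Lemma~\ref{lem:priors}. Give $y$ a coin of bias $p_y=cw_y/\Delta\le p_{\max}$.
\item For each $(x,t)\in L_s\times T_s$, independently draw a uniform \emph{candidate} $y\in R_s$ and toss its coin. Set $\sigma(x,t)=\id(y)$ on heads and $\sigma(x,t)=0$ on tails.
\item For each $(x,y)\in L_s\times R_s$, independently of everything else, set $\sigma(x,y)=0$ with probability $2b\theta/h$ and $\sigma(x,y)=1$ otherwise.
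\end{itemize}
If $\theta=0$, then $H_1$ has no edges under either distribution. Since $\lambda h\ge h^{1/3}$, a Chernoff bound shows that with probability $1-o(1)$ each $R_s$ has at most $\lambda h$ vertices with $w_y\ne b$. Assume this in the next two steps. All $o(1)$ terms are uniform in $\Delta,\lambda,\theta$.

\emph{Value under $\D_0$.} Here $\alpha_1=0$, and every $y$ with $w_y=0$ is isolated in $H_2$. By \eqref{eq:sandwich}, $F\le2\lambda h=\lambda n$.

\emph{Value under $\D_1$.} Fix $s$ and let $z=\lceil\theta h\rceil$. We first find $z$ disjoint adjacent pairs. There is nothing to do if $\theta=0$. Otherwise scan $L_s$, matching each $x$ to an unused neighbour in $R_s$ if it has one, until $z$ pairs are matched. Until then at least $3h/4$ vertices of $R_s$ are unused. Conditionally on the past, each step therefore succeeds with probability at least $1-e^{-3\theta/2}\ge1.2\,\theta$, as $\theta\le1/4$. Since $\theta h\ge h^{1/3}$, the scan reaches $z$ pairs with probability $1-o(1)$.

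Remove these pairs and all $y$ with $w_y\ne1$, and trim the rest of $L_s$ to the size of the rest of $R_s$. This leaves sets $X,Y$ of size $g\ge h-z-\lambda h\ge h/2$, chosen without looking at the shifts $\sigma(x,t)$. Condition on the $w_y$ and the $\sigma(x,y)$. For $X'\subseteq X$ and $Y'\subseteq Y$, the probability that no pair in $X'\times Y'$ has a common neighbour is
\[
\Bigl(1-\frac{c|Y'|}{h\Delta}\Bigr)^{|X'|\Delta}\le\exp(-c|X'||Y'|/h).
\]
By Lemma~\ref{lem:random}, with probability $1-o(1)$ there are $g-\lambda h$ disjoint pairs in $X\times Y$ within distance $2$. The half $s$ then contributes at least $2z+g-\lambda h\ge(1+\theta-2\lambda)h$ to $F$. Hence $F\ge(1+\theta-2\lambda)n$ with probability $1-o(1)$.

\emph{Removing the adjacent pairs.} Consider an algorithm that reads at most $Q\le\min\{mh/6,\ h/(8\theta)\}$ hidden shifts, and fix its random bits. Let $\D_1'$ be $\D_1$ with every $\sigma(x,y)$ reset to $1$. The set of shifts read under $\D_1'$ is independent of the original values $\sigma(x,y)$. The runs under $\D_1$ and $\D_1'$ therefore differ with probability at most $2\theta Q/h\le1/4$. It remains to compare $\D_0$ with $\D_1'$.

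\emph{Removing adaptivity.} Given the $w_y$, the shifts $\sigma(x,t)$ within one half are independent and identically distributed. We may thus generate them on demand. Draw in advance $Q$ uniform candidates for each half and a sequence of tosses for each coin. When a new shift $\sigma(x,t)$ is read, use the next candidate of its half and the next unused toss of that candidate's coin.

The candidates have the same law in both cases and are independent of the tosses. The probability that some $y$ occurs among them more than $m$ times is at most $2h\binom Qmh^{-m}\le2h(e/6)^m=o(1)$. Outside this event, the run is a function of the candidates and the first $m$ tosses of each coin.

\emph{Moment matching.} The first $m$ tosses of the coin of $y$ show heads exactly on $S\subseteq\{1,\dots,m\}$ with probability
\[
\E\bigl[p_y^{|S|}(1-p_y)^{m-|S|}\bigr]=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}\,\E\,p_y^{|S'|}.
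\]
Under the two priors, the $r$th moments of $p_y$ agree for $r\le k$ and differ by at most $p_{\max}^r$ for $r>k$. Summing over $S$ bounds the total variation distance for one coin by
\[
\sum_{r>k}\binom mr2^rp_{\max}^r\le\sum_{r>k}\Bigl(\frac{2em\,p_{\max}}r\Bigr)^r\le\sum_{r>k}2^{-r}=2^{-k}\le h^{-2}.
\]
The $2h$ coins are independent, so together they contribute $o(1)$.

The acceptance probabilities under $\D_0$ and $\D_1$ thus differ by at most $1/4+o(1)$, also after averaging over the random bits. For a correct algorithm they differ by at least $1/3-o(1)$, a contradiction.
\end{proof}

\subsection{Theorem~\ref{thm:lower} and Corollary~\ref{cor:variants}}
\label{app:lower}

\emph{Regular graphs of every degree.} Let $\Delta=h=\lfloor(d-1)/2\rfloor$. For odd $d$ we use $G_\sigma$. For even $d$ we use two copies of $G_\sigma$, one after the other in the vertex order, with corresponding vertices joined, and we take $(i,j)$ in the first copy. This graph is $d$-regular, and a query still reads at most one hidden shift. Each of $P,N$ gains one vertex and the old distances do not change, so $F$ increases by between $0$ and $4$.

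For both parities, \eqref{eq:kappa} shows that the curvatures in the two cases of Proposition~\ref{prop:core} are separated by at least
\[
\frac{(1+\theta-3\lambda)\,2h-4}{d+1}\ge1+\theta-3\lambda-\frac8d>1+\theta-4\lambda
\]
for large $d$. For $\lambda,\theta$ as in that proposition, it follows that
\begin{equation}\label{eq:master}
2\gamma\le\theta-4\lambda\quad\Longrightarrow\quad
Q_d(1/2+\gamma)=\Omega\left(\min\left\{\frac{\lambda d^2}{\log(1/\lambda)\log d},\ \frac d\theta\right\}\right).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply \eqref{eq:master} with $\gamma=\eta-1/2$, $\theta=0$, and $\lambda=|\gamma|/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
Use Proposition~\ref{prop:core} with $\theta=0$ and $\lambda=\varepsilon/2$.

(i) In $G_\sigma$ we have $\li=2(2h+1)+4h(1+h+\Delta)$. The edge $(i,j)$ lies on no triangle, and on no $4$-cycle because $H_1$ has no edges. As above, the curvatures in the two cases are separated by more than $1-4\lambda=2(1/2-\varepsilon)$.

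(ii) Take $\Delta=h$ and add to $B$ a further $3h$ vertices adjacent only to $i$ and $j$, with zero shifts. This changes neither $P$, $N$, nor $F$, and now $\kappa=1-(6h-F)/(5h+2)$. The two cases give $\kappa\le-1/5+2\lambda/5+o(1)$ and $\kappa\ge1/5-4\lambda/5-o(1)$.
\end{proof}

\subsection{Proposition~\ref{prop:general}}
\label{app:general}

\begin{proof}
Let $F_1$ be the maximum flow from $P$ to $N$ along adjacent pairs, with vertex capacities $|\mu|$. A transport plan moves at most $F_1$ at cost $1$ and the rest at cost at least $2$. Conversely, a maximum flow extends to a plan that moves the rest at cost at most $3$. So
\[
2A-F_1\le\W\le3A-2F_1 .
\]
Let $\varepsilon'=\varepsilon/3$ and $K=\lceil(d_i+d_j)/\varepsilon'\rceil$. Replace each $v\in P\cup N$ by $\lfloor K|\mu(v)|\rfloor$ copies, join the copies of adjacent pairs in $P\times N$, and pad with isolated vertices to $2K$ vertices. Rounding loses capacity at most $\varepsilon'$ on each side. By integrality of flows, the matching number of this graph lies in $[K(F_1-2\varepsilon'),KF_1]$.

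A pair query to it costs at most one pair query to the original graph. Dividing the output of (M1) by $K$ gives $a$ with $F_1/2-3\varepsilon'\le a\le F_1$. (For bounded $K$, query all pairs instead.) Hence $2A-2a-6\varepsilon'\le\W\le3A-2a$, and the midpoint of this interval has error at most $A/2+\varepsilon$.
\end{proof}

\subsection{Lemmas~\ref{lem:adjacent}--\ref{lem:combine} and Theorem~\ref{thm:window}}

\begin{proof}[Proof of Lemma~\ref{lem:adjacent}]
If $\tau\ge n$, return $0$. Otherwise let $\delta_0$ be the constant of (M2) for the exponent $\varepsilon/2$, and put $C=200/\delta_0$. For every power of two $s\in[\tau/2,n]$, define a \emph{run} as follows. Let $g=\min\{n,\lceil Cs\rceil\}$. Split each of $P,N$ uniformly at random into $g$ classes whose sizes differ by at most one, contract the classes in $H_1$, and apply (M2).

A pair query to the contracted graph costs at most $\lceil n/g\rceil^2$ pair queries. Since $s\le g\le n$, a run costs $O(n^{2+\varepsilon/2}/s)$. Contraction does not increase the matching number, so for large $\tau_0$ a run returns at most $\alpha_1$ with probability at least $0.9$.

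Suppose that $s\le\alpha_1<2s$, and fix a maximum matching of $H_1$. If $g=n$, the contraction changes nothing. Otherwise, two given vertices of one side share a class with probability at most $(\lceil n/g\rceil-1)/(n-1)\le1/g$. The expected number of matching edges that share a class with another one is then at most $2\alpha_1^2/g\le4\alpha_1/C$. By Markov's inequality, with probability at least $0.9$ the contracted graph has matching number at least $(1-\delta_0/5)\alpha_1$. As $g=O(\alpha_1)$, for large $\tau_0$ the run returns at least
\[
(1/2+\delta_0)(1-\delta_0/5)\alpha_1-o(\alpha_1)\ge(1+\delta_0)\alpha_1/2
\]
with probability at least $0.8$.

For each $s$ take the median of $O(\log n)$ runs, and let $a$ be the maximum of $0$ and these medians. With probability at least $0.9$ we have $a\le\alpha_1$, and also $a\ge(1+\delta_0)\alpha_1/2$ if $\alpha_1\ge\tau$. This is \eqref{eq:a} with $2-\delta=2/(1+\delta_0)$. The total cost is $O(n^{2+\varepsilon/2}\log n/\tau)$.
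\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Put each vertex of $P\cup N$ in $S$ independently with probability $p$. If $|S|>4pn$, which has probability $o(1)$, answer arbitrarily. Otherwise read the lists of $S$, and answer ``high'' exactly when $\alpha'(H_2[S])\ge p^2n/4$.

If $\alpha_2\ge n/2$, the number of edges of a fixed maximum matching that lie inside $S$ is binomial with mean at least $p^2n/2\ge50$. It is below half its mean with probability at most $e^{-50/8}<0.01$. If $\alpha_2\le pn/100$, then $\alpha'(H_2[S])$ is at most the number of sampled vertices in a fixed minimum vertex cover. This number has mean at most $p^2n/100$, so it reaches $p^2n/4$ with probability at most $0.04$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:combine}]
By \eqref{eq:kappa}, an interval of length $w$ containing $F$ determines $\kappa$ within $w/(2d+2)$. Recall that $n<d$.

(i) By \eqref{eq:sandwich} and \eqref{eq:a}, $2a\le F\le2a+\tau+n$.

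(ii) If the answer is ``low'', then $\alpha_2<n/2$ and $2a\le F\le2a+\tau+n/2$. This interval has length at most $3n/4\le(1-\delta\zeta/2)n$. If the answer is ``high'', then $\alpha_2>\zeta n$. Put $b=\max\{2a,\zeta n\}$. Both $\tau$ and $(2-\delta)a$ are at most $(1-\delta/2)b$, so $b\le F\le n+(1-\delta/2)b$. This interval has length $n-\delta b/2\le(1-\delta\zeta/2)n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
\emph{Lower bounds.} If $\gamma\le-d^{-1/2}$, apply \eqref{eq:master} with $\lambda=|\gamma|/4$ and $\theta=0$. If $-d^{-1/2}<\gamma\le1/12$, let $\bar\gamma=\max\{\gamma,d^{-1/2}\}$ and apply it with $\lambda=\bar\gamma/4$ and $\theta=3\bar\gamma$. Since $\bar\gamma d^2\ge d/\bar\gamma=q$, this gives $\Omega(q/\log^2d)$.

If $\gamma>1/12$, then $q=\Theta(d)$. Let $\lambda=(1-\eta_0)/2$ and $c=12\ln(e/\lambda)$, and use the regular graphs of Appendix~\ref{app:lower} with all $\sigma(x,t)=0$. Either set every $\sigma(x,y)=1$, or set each to $0$ independently with probability $c/h$ and to $1$ otherwise. In $G_\sigma$, the first choice gives $F=0$. By Lemma~\ref{lem:random}, the second gives $F\ge4(1-\lambda)h$ with probability $1-o(1)$. The curvatures then differ by at least $2-2\lambda-o(1)>2\eta_0$. An algorithm with $Q$ queries sees a difference between the two cases with probability at most $cQ/h$, so $Q_d(\eta_0)=\Omega(d)$.

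\emph{Upper bounds.} Let $\delta$ be given by Lemma~\ref{lem:adjacent}. If $\gamma\ge d^{-1/2}$, use Lemma~\ref{lem:combine}(i) with $\tau=2\gamma d$, at cost $O(d^{1+\varepsilon}/\gamma)$. If $\gamma\le-\delta/400$, read the whole local input, at cost $O(d^2)=O(q)$.

It remains to treat $-\delta/400<\gamma<d^{-1/2}$. If $n\le d/4$, then $0\le F\le2n$ already gives error at most $1/4$. Otherwise let $p=\max\{400|\gamma|/\delta,\ 10/\sqrt n\}$, which is at most $1$ for large $d$. Apply Lemmas~\ref{lem:adjacent}, \ref{lem:sample}, and~\ref{lem:combine}(ii) with $\zeta=p/100$ and $\tau=\zeta n/2$. With probability at least $0.8$, the error is at most $1/2-\delta p/400\le1/2-|\gamma|$. Since $1/p\le pd$, the cost is
\[
O(pd^2+d^{1+\varepsilon}/p)=O(pd^{2+\varepsilon})=O(q\,d^\varepsilon).
\]
The bound $\widetilde O(d)$ for fixed $\eta>1/2$ is Proposition~\ref{prop:general}.
\end{proof}

\subsection{Theorem~\ref{thm:log}}
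\label{app:log}

We use two classical facts. Let $J$ be a graph of maximum degree at most $K$, with $M_l$ matchings of $l$ edges.
\begin{itemize}
\item[(HL)] $\sum_lM_lz^l=\prod_{a=1}^{\alpha'(J)}(1+\xi_az)$ for real numbers $0<\xi_a\le4K$ \citep{hl}.
\item[(G)] The \emph{path tree} of $J$ at $v$ has the simple paths starting at $v$ as nodes, each joined to its one-edge extensions, and the trivial path as root. For $l\ge1$, $2\sum_a\xi_a^l$ is the number of closed walks of length $2l$ from the root, summed over the path trees at all vertices $v$ \citep{godsil}.
\end{itemize}

\begin{proof}
If $n\le d/4$, then $0\le F\le2n$ gives error at most $1/4$, so assume $n>d/4$. Let $p=(\ln n)^{\beta-1}$ and $\zeta=\beta/1000$. We give a $\zeta$-test that reads $O(pn)$ lists. Lemma~\ref{lem:adjacent} with $\varepsilon=1/2$ and Lemma~\ref{lem:combine}(ii) then give error $1/2-\delta\zeta/4$ at cost $O(pd^2+d^{3/2})$, as required.

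\emph{Degree reduction.} This step is the beginning of a random greedy independent set. Its two properties go back to \citep{veldt} and \citep{acgmw}, and we include their proofs. Start with $U=P\cup N$, and draw $\lceil pn\rceil$ independent uniform vertices of $P\cup N$, one after another. Whenever the drawn vertex is still in $U$, delete its $H_2$-neighbours from $U$. At the end let $J=H_2[U]$, and let $D$ be the number of deleted vertices. Whether a vertex survives is determined by its own list and the lists of the drawn vertices.

In one step, a vertex $v\in U$ is deleted with probability $\deg(v)/(2n)$, where degrees are taken in the current graph $H_2[U]$. Fix a minimum vertex cover of $H_2$. Every edge has an endpoint in it, so the degrees outside the cover sum to at most the degrees inside. In expectation, then, no more vertices are deleted outside the cover than inside, and $\E D\le2\alpha_2$.

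Let $K=\lceil4\ln n/p\rceil$. Degrees only decrease, so a vertex that survives with degree above $K$ had deletion probability above $K/(2n)$ in every step. For a given vertex this has probability at most $e^{-Kp/2}\le n^{-2}$. With probability at least $0.95-o(1)$, therefore, $J$ has maximum degree at most $K$ and $D\le40\alpha_2$. Condition on such an outcome. We also have $\alpha'(J)\le\alpha_2\le\alpha'(J)+D$.

\emph{A polynomial that counts roots.} As in \citep{acfk}, we use that $\prod_a\xi_a$ is the number of maximum matchings of $J$, and hence at least $1$. Let $\xi_*=(4K)^{-\beta/2}$. If a fraction $\varphi$ of the $\xi_a$ are at least $\xi_*$, then $\varphi\ge(1-\varphi)\beta/2$. So at least $\beta\alpha'(J)/3$ of the $\xi_a$ are at least $\xi_*$.

Let $u=\xi_*/(4K)$ and $r=\lceil u^{-1/2}\rceil$. With $\Ch_r$ the Chebyshev polynomial of the first kind, define
\[
\psi(\xi)=1-\frac{\Ch_r\bigl(1+u-\xi/(4K)\bigr)}{\Ch_r(1+u)},\qquad \Psi=\sum_a\psi(\xi_a).
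\]
We have $|\Ch_r|\le1$ on $[0,1]$. On $[1,\infty)$, $\Ch_r$ is increasing and convex, so $\Ch_r(1+u)\ge1+r^2u\ge2$. Thus $\psi(0)=0$, $0\le\psi\le3/2$ on $[0,4K]$, and $\psi\ge1/2$ on $[\xi_*,4K]$. It follows that $\beta\alpha'(J)/6\le\Psi\le3\alpha'(J)/2$, and so
\begin{equation}\label{eq:psi}
\beta\alpha_2/6\le\Psi+D\le42\,\alpha_2 .
\end{equation}
By the Chebyshev recurrence, the coefficients of $\Ch_r$ have absolute sum at most $3^r$, so those of $\psi$ have absolute sum at most $9^r$. Moreover,
\[
r=O(K^{1/2+\beta/4})=O\bigl((\log n)^{1-\beta^2/4}\bigr),
\qquad\text{and hence}\qquad (K/p)^{O(r)}=n^{o(1)}.
\]

\emph{Estimation.} Put each vertex of $P\cup N$ in a fresh sample $S$ independently with probability $p$. Answer arbitrarily if $|S|>4pn$, which has probability $o(1)$. Otherwise read the lists of $S$, which reveals $S\cap U$ and $J[S\cap U]$. By Chebyshev's inequality, $|S\setminus U|/p=D\pm o(n)$ with probability $1-o(1)$.

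A closed walk of length $2l$ from the root of a path tree visits at most $l+1$ nodes, and it visits every prefix of a visited path. It therefore involves a set of $g\le l+1$ vertices of $J$. It is a walk in the corresponding path tree of $J[S\cap U]$ exactly when these $g$ vertices are sampled. Counting each such walk with weight $p^{-g}/2$ gives, by (G), an unbiased estimate of $\sum_a\xi_a^l$.

Since $\psi$ has no constant term, these estimates for $1\le l\le r$ combine into an unbiased estimate $\sum_{v\in U}X_v$ of $\Psi$, where $X_v$ collects the walks in the path tree at $v$. We have $|X_v|\le9^rK^{2r}p^{-r-1}=n^{o(1)}$. The variable $X_v$ depends only on the sample within distance $r$ of $v$ in $J$, so it is uncorrelated with all but $(K+1)^{2r}=n^{o(1)}$ of the others. The variance of the sum is thus at most $n^{1+o(1)}$. We obtain $\Psi+D$ up to $o(n)$ with probability $1-o(1)$.

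Answer ``high'' exactly when this estimate is at least $\beta n/20$. By \eqref{eq:psi}, $\alpha_2\ge n/2$ gives $\Psi+D\ge\beta n/12$, and $\alpha_2\le\zeta n$ gives $\Psi+D\le0.042\,\beta n$. In both cases the answer is correct with probability at least $0.95-o(1)$.
\end{proof}

\end{document}
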